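# MAXIMAL AND EFFICIENT COUPLINGS OF MARKOV TRANSITION KERNELS WITH BOUNDED LOOK-AHEAD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Computable bounds under an $m$-step minorization condition rest on couplings in which each copy may anticipate the other by $m-1$ steps. We ask how much of the true speed of convergence a coupling can capture when its look-ahead is bounded. If $P(x,\cdot)\ge\kappa P(x',\cdot)$ for some $\kappa>0$ and all $x,x'$, there is an exactly maximal coupling whose look-ahead depends only on $\kappa$. If an iterate of $P$ satisfies this inequality, as for every finite irreducible aperiodic chain, look-ahead $\ell$ gives maximality up to a factor $1+O(e^{-c\ell})$.

We then treat $V$-geometrically ergodic kernels whose rate $\rho$ exceeds their essential spectral radius. If $V$ is constant, a finite look-ahead attains $\rho$. For general $V$, look-ahead $\ell$ attains $\rho+O(e^{-c\ell})$, and on an explicit countable chain it cannot do better than $\rho+e^{-C(\ell+1)}$. By contrast, the usual couplings, which restart after blocks of at most $m$ steps, can lose order $1/m$ on the rate, already on six states.

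*Mathematics Subject Classification:* 60J05, 60J10, 60J22.

*Keywords:* maximal coupling, efficient coupling, look-ahead, $V$-geometric ergodicity, rates of convergence.

## 1. INTRODUCTION

Let $P$ be a Markov transition kernel on a standard Borel space $\mathcal X$. For a signed measure $\mu$ and a function $V\ge1$, set $\|\mu\|_V:=\sup_{|g|\le V}|\mu(g)|$ and $\|\mu\|_{\rm TV}:=\|\mu\|_1$. We write $x_{a:b}$ for $(x_a,\dots,x_b)$, which is empty if $b<a$.

A coupling from $(\xi,\xi')$ is a pair $(X,X')$ of chains with kernel $P$ and initial laws $\xi,\xi'$, defined on one probability space. Its coupling time $T:=\inf\{n\ge0: X_k=X'_k\text{ for all }k\ge n\}$ satisfies

$$
\begin{aligned}
d_n:=\tfrac12\|\xi P^n-\xi'P^n\|_{\rm TV}&\le\mathbb P(T>n),\\
\|\xi P^n-\xi'P^n\|_V&\le e_n:=\mathbb E\big[\{V(X_n)+V(X'_n)\}\mathbb 1_{T>n}\big].
\end{aligned}\tag{1}
$$

The coupling is *maximal* if the first inequality is an equality for all $n$. It is *efficient* if it achieves the exponential rate of convergence of the chain.

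Fort (2002) bounds the right-hand sides of (1) under a drift condition on $P$ and a minorization condition on $P^m$. When the two copies enter a coupling set, she draws their positions $m$ steps later jointly and fills the gap with bridges, following Kalashnikov (1994). The resulting pair is not Markovian, because each copy carries information on the near future of the other. She also shows on an example that this construction gives a better bound than the one based on the $m$-skeleton. Our aim is to determine the best that can be done with such a limited amount of anticipation.

We say that a coupling has **look-ahead $\ell$** if, for all $n\ge0$,

$$
\mathcal L(X_{n+1}\mid X_{0:n},X'_{0:n-\ell})=P(X_n,\cdot),\qquad
\mathcal L(X'_{n+1}\mid X'_{0:n},X_{0:n-\ell})=P(X'_n,\cdot).\tag{2}
$$

It then has every larger look-ahead as well. Look-ahead $0$ means co-adapted, as for the faithful couplings of Rosenthal (1997). With $\mathcal F_n:=\sigma(X_{0:n},X'_{0:n})$, condition (2) implies

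$$
\mathcal L(X_{k+1}\mid\mathcal F_n)=\mathcal L(X_k\mid\mathcal F_n)P,\qquad k\ge n+\ell,\tag{3}
$$

and likewise for $X'$.

The couplings of Fort (2002), and the skeleton couplings, have an additional property. Call $(X,X')$ an **$m$-block coupling** if there are a filtration $(\mathcal G_k)$ and times $0=\tau_0<\tau_1<\cdots$ with $\tau_{k+1}\le\tau_k+m$ such that:

- $\tau_{k+1}$ and both paths up to $\tau_k$ are $\mathcal G_k$-measurable;
- given $\mathcal G_k$, each of $X_{\tau_k+\cdot}$ and $X'_{\tau_k+\cdot}$ is a chain with kernel $P$.

Such a coupling has look-ahead $m-1$, since the last $\tau_k\le n$ is at least $n-m+1$. In addition, it restarts from a known pair of points at each $\tau_k$. We will see that these restarts can cost much more than the bound on the look-ahead does.

We work under one of the following assumptions.

**H1** There exist $m\ge1$ and $\kappa\in(0,1)$ such that $P^m(x,\cdot)\ge\kappa P^m(x',\cdot)$ for all $x,x'\in\mathcal X$.

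This holds when $P^m$ has a density that is bounded above and away from zero. In particular it holds for every irreducible aperiodic chain on a finite set.

For $V:\mathcal X\to[1,\infty)$, let $B_V$ be the Banach space of measurable complex functions with norm $\sup|g|/V$. The essential spectral radius $\rho_e$ of $P$ on $B_V$ is the infimum of those $r$ for which the spectrum outside $\{|z|\le r\}$ consists of finitely many eigenvalues of finite algebraic multiplicity.

**H2** $P$ is bounded on $B_V$ and has an invariant probability $\pi$ with $\pi(V)<\infty$. With $\Pi g:=\pi(g)$ and $a_n:=\|P^n-\Pi\|_{B_V\to B_V}$, the rate $\rho:=\lim_n a_n^{1/n}$ satisfies $\rho_e<\rho<1$.

The inequality $\rho<1$ is $V$-geometric ergodicity, which follows from the usual drift and minorization conditions. The inequality $\rho_e<\rho$ says that the rate is carried by an isolated eigenvalue. It holds, for instance, if $\rho>0$ and a power of $P$ is compact, or if $PV\le\lambda V$ outside a finite set for some $\lambda<\rho$.

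The two extreme values of $\ell$ have been studied at length. Maximal couplings always exist (Griffeath, 1975; Pitman, 1976; Goldstein, 1979), but these constructions put no bound on the look-ahead. At the other end, Burdzy and Kendall (2000) introduced efficiency and showed that efficient co-adapted couplings can fail to exist, even for finite reversible chains in continuous time.

Between these extremes, Hayes and Vigoda (2003) used anticipation to improve mixing bounds for colourings. Banerjee and Kendall (2016) gave an efficient "finite-look-ahead" coupling for the Kolmogorov diffusion, and we borrow their term. Condition (2) is a discrete-time form of the $\varepsilon$-bicausality of Bartl et al. (2025). The closest general result that we know is that of Veretennikov (2026): the rates of $m$-step Markovian couplings of a finite chain tend to the true rate as $m\to\infty$. We show that a finite look-ahead attains this rate, although block couplings of any given length may fail to.

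Our method is to restart from a pair of *laws* instead of a pair of points. We arrange that the uncoupled mass at the end of a block forgets where the block started, either exactly or in its slowly decaying components.

Section 2 states the results and Section 3 gives examples. The positive results are proved in Sections 4 and 5, and the lower bound in Section 6.

## 2. STATEMENTS OF THE RESULTS

### 2.1. Coupling in total variation norm

Under H1, let $q$ be the smallest positive integer such that $(1-\kappa)^q\le\kappa$. Then $q\le\lceil\kappa^{-1}\log\kappa^{-1}\rceil$, and $q=1$ if $\kappa\ge1/2$.

**Theorem 1.** *Assume H1, and let $\xi,\xi'$ be any initial laws.*

(i) *If $m=1$, there is a maximal coupling with look-ahead $2q-1$.*

(ii) *For any $m$ and any integer $L\ge mq$, there is a coupling with look-ahead $2L-1$ such that*

$$
\mathbb P(T>n)\le\big\{1+2(1-\kappa)^{\lfloor L/m\rfloor-q}\big\}\,d_n,\qquad n\ge0.\tag{4}
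$$

*Moreover $\mathbb P(T>n)=d_n$ unless the remainder of $n$ modulo $L$ lies in $\{1,\dots,mq-1\}$.*

Thus every finite irreducible aperiodic chain has, from any initial laws, a coupling with bounded look-ahead that is within a prescribed factor $1+\eta$ of maximal at all times. Section 3.2 shows that an exponentially small excess in (4) cannot be avoided when $m=2$.

**Remark 2. Continuous time.** Consider a Markov process with càdlàg paths in a Polish space, whose kernel $P_h$ satisfies H1 with $m=1$ for some $h>0$. Examples are irreducible chains on a finite set, and diffusions whose density at time $h$ is bounded above and away from zero. Apply Theorem 1(i) to $P_h$ and fill in with bridges, using the same bridge for both copies whenever their endpoints agree. The resulting coupling is maximal at all multiples of $h$, hence efficient. Each copy remains Markov given the path of the other up to $2qh$ time units earlier. The obstruction of Burdzy and Kendall (2000) therefore disappears for these processes once a fixed look-ahead is allowed.

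The next result needs no comparison between the measures $P^m(x,\cdot)$.

**Theorem 3.** *Assume H2 with $V\equiv1$, and let $r>\rho_e$. There exist $\ell,C<\infty$ and an absorbing set $\mathcal X_0$ with $\pi(\mathcal X_0)=1$ such that:*

(i) *from any $\xi,\xi'$ carried by $\mathcal X_0$, some coupling with look-ahead $\ell$ satisfies $\mathbb P(T>n)\le C(d_n+r^n)$ for all $n$;*

(ii) *from any two points of $\mathcal X$, some coupling with look-ahead $\ell$ satisfies $\limsup_n\mathbb P(T>n)^{1/n}\le\rho$.*

*One may take $\mathcal X_0=\mathcal X$ if, for some $k$, $P^k(x,\cdot)\ll\pi$ for all $x$.*

### 2.2. Coupling in $V$-norm

Define the best rate that look-ahead $\ell$ can certify by

$$
\rho_\ell:=\sup_{x,x'}\ \inf\ \limsup_n e_n^{1/n},
$$

where the infimum is over couplings from $(\delta_x,\delta_{x'})$ with look-ahead $\ell$. This sequence is non-increasing. Under H2 there is a non-constant eigenfunction in $B_V$ whose eigenvalue has modulus $\rho$, so (1) gives $\rho_\ell\ge\rho$. Let $p$ be the largest size of a Jordan block among the eigenvalues of modulus $\rho$.

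**Theorem 4.** *Assume H2. Then*

$$
\limsup_{\ell\to\infty}\,(\rho_\ell-\rho)^{1/\ell}\le(\rho_e/\rho)^{1/(2p)}<1 .
$$

Theorem 3 says that $\rho_\ell=\rho$ for large $\ell$ when $V\equiv1$. For unbounded $V$ this can fail for every $\ell$, and exponential decay is then the right order.

**Theorem 5.** *There is an irreducible aperiodic kernel on a countable set that satisfies H2 with $\rho=1/4$ and $p=1$, and there are two states $x,x'$ and $C<\infty$, with the following property. For every $\ell\ge0$, every coupling from $(\delta_x,\delta_{x'})$ with look-ahead $\ell$ satisfies*

$$
\liminf_n\mathbb P(T>n)^{1/n}\ge\rho+e^{-C(\ell+1)} .
$$

*The kernel satisfies the drift and minorization conditions A1–A2 of Fort (2002) with $m=1$.*

**Remark 6. Scope.** We do not identify the best exponent in Theorem 4, and the case $\rho_e=\rho$ is not covered outside H1. Our couplings are built from the measures $(\xi-\xi')P^n$ or from eigenfunctions of $P$. They determine what the coupling method can achieve, but they do not provide a way of computing an unknown rate.

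## 3. EXAMPLES

### 3.1. Blocks or look-ahead?

On $\mathcal X:=\{\pm2,\pm3,\pm4\}$, let $\Pi(x,y):=1/6$ and

$$
P:=\Pi+\rho E,\qquad\rho:=\tfrac1{10},\qquad E(x,y):=\mathbb 1_{x=y}-\tfrac16-\tfrac{xy}{58}.
$$

The kernel $P$ is symmetric, with all entries in $[1/8,1/4]$. By Theorem 1(i), it has a maximal coupling with look-ahead **one**. The matrix $E$ is the orthogonal projection onto the complement of the functions $1$ and $x\mapsto x$. Hence $P^n=\Pi+\rho^nE$ for $n\ge1$, and the true rate is $\rho$.

**Proposition 7.** *For this kernel, every $m$-block coupling from two distinct points satisfies $\liminf_n\mathbb P(T>n)^{1/n}\ge\rho\,(59/58)^{1/m}$.*

*Proof.* Let $x\ne x'$ and $t:=|x-x'|/58$. Since $\sum_y|y|=18$,

$$
\|E(x,\cdot)-E(x',\cdot)\|_{\rm TV}\ge(1-t|x|)+(1-t|x'|)+t(18-|x|-|x'|)\ge2+2t .
$$

Thus $\frac12\|P^j(x,\cdot)-P^j(x',\cdot)\|_{\rm TV}\ge c\rho^j$ for all $j\ge1$, with $c:=59/58$. It follows that $\rho^{-\tau_k}c^{-k}\mathbb 1\{X_{\tau_k}\ne X'_{\tau_k}\}$ is a $(\mathcal G_k)$-submartingale.

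Stop it at the first $k$ such that $\tau_k\ge n$. This index lies in $[n/m,n]$ and satisfies $\tau_k<n+m$. We obtain $1\le\rho^{-n-m}c^{-n/m}\,\mathbb P(T>n)$. $\square$

### 3.2. A lazy walk on four points

On $\mathbb Z/4\mathbb Z$, let the chain stay put with probability $2/3$ and move to each neighbour with probability $1/6$. Then H1 holds with $m=2$. Let $\xi$ be uniform on $\{0,2\}$ and $\xi'$ uniform on $\{1,3\}$, so that $d_n=3^{-n}$.

**Proposition 8.** *If a coupling from $(\xi,\xi')$ with look-ahead $\ell$ satisfies $\mathbb P(T>n)\le(1+\eta)d_n$ for all $n$, then $\eta\ge\frac29\,3^{-\ell}$.*

*Proof.* The function $g(x):=\cos(\pi x/2)$ satisfies $Pg=\frac23g$. Set $U_n:=g(X_0)\{g(X_n)-g(X'_n)\}$. By (3), $\mathbb EU_n=(2/3)^{n-\ell}\,\mathbb EU_\ell$ for $n\ge\ell$. Since $|\mathbb EU_n|\le2(1+\eta)3^{-n}$, this forces $\mathbb EU_\ell=0$.

The event $B_n:=\{X_n\text{ even},\,X'_n\text{ odd}\}$ is contained in $\{T>n\}$ and has probability at least $3^{-n}$. Hence $\mathbb P(\{T>n\}\setminus B_n)\le\eta3^{-n}$. The event $B:=\{T>\ell\}\setminus\bigcap_{n\le\ell}B_n$ therefore has probability at most $3\eta/2$.

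On $\bigcap_{n\le\ell}B_n$, the chain $X$ does not move before time $\ell$ and $U_\ell=1$. On $\{T\le\ell\}$ we have $U_\ell=0$, and on $B$ we have $U_\ell\ge-2$. Thus $0=\mathbb EU_\ell\ge3^{-\ell}-3\mathbb P(B)\ge3^{-\ell}-9\eta/2$. $\square$

### 3.3. A reflecting random walk

On $\mathbb Z_+$, take $P(0,0)=1/4$, $P(0,1)=3/4$, and $P(x,x-1)=0.9$, $P(x,x+1)=0.1$ for $x\ge1$. With $V(x):=3^x$ we have $PV=0.6\,V$ outside $\{0\}$, so $\rho_e\le0.6$.

An eigenfunction in $B_V$ whose eigenvalue has modulus above $0.6$ is a multiple of $z^x$ with $|z|<3$. The equation at $0$ gives $z=1$ or $z=-18/13$. Hence $\rho=41/52\approx0.7885$, a known value (see Baxendale, 2005), and H2 holds. The bound in Table 3 of Fort (2002) is $0.8539$. By Theorem 4, $\rho_\ell$ converges to $41/52$ exponentially fast.

## 4. PROOFS: CASE H1

### 4.1. Construction of a coupling from plans

This subsection uses neither H1 nor H2. Jordan decompositions, densities and conditional laws are chosen measurably in their arguments, as is possible on a standard Borel space.

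Fix $L\ge1$. Let $\mathbf P_\mu$ be the law on $\mathcal X^{L+1}$ of the first $L$ steps $\omega=\omega_{0:L}$ of the chain started from $\mu$. The marginals of a measure $\alpha$ on $\mathcal X^{L+1}$ are denoted by $\alpha^{(i)}$ and $\alpha^{(i:j)}$.

A **plan** for a pair of laws $(\mu,\mu')$ is a random pair $(\alpha,\alpha')$ of probability measures on $\mathcal X^{L+1}$ such that

$$
\mathbb E\alpha=\mathbf P_\mu,\qquad\mathbb E\alpha'=\mathbf P_{\mu'},\qquad\alpha^{(0)}\text{ and }\alpha'^{(0)}\text{ are Dirac masses.}
$$

A plan discloses the two starting points, but it may keep the rest of the block hidden.

**Lemma 9.** *Let $(\alpha_k,\alpha'_k)_{k\ge0}$ be adapted to a filtration $(\mathcal W_k)$, with $\mathcal W_{-1}$ trivial. Set $(\mu_0,\mu'_0):=(\xi,\xi')$ and $(\mu_{k+1},\mu'_{k+1}):=(\alpha_k^{(L)},\alpha_k'^{(L)})$. Assume that, given $\mathcal W_{k-1}$, $(\alpha_k,\alpha'_k)$ is a plan for $(\mu_k,\mu'_k)$. Then there is a coupling from $(\xi,\xi')$ with look-ahead $2L-1$ such that, given $\mathcal W_k$, the blocks $X_{kL:(k+1)L}$ and $X'_{kL:(k+1)L}$ have laws $\alpha_k$ and $\alpha'_k$.*

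*Proof.* Let $X_{kL}$ be the atom of $\alpha_k^{(0)}$. Given $\mathcal W_\infty$, draw the interiors of the blocks independently, that of block $k$ from $\alpha_k(\cdot\mid\omega_L=X_{(k+1)L})$. Do the same for $X'$.

Set $\mathcal H_k:=\mathcal W_k\vee\sigma(X_{0:kL},X'_{0:kL})$. The interiors of the blocks before block $k$ are drawn from $\mathcal W_k$-measurable laws. Conditioning on $\mathcal H_k$ instead of $\mathcal W_k$ therefore does not change the law of the later plans and blocks.

Given $\mathcal H_k$, the point $X_{(k+1)L}$ has law $\mathbb E[\alpha_{k+1}^{(0)}\mid\mathcal W_k]=\alpha_k^{(L)}$. So block $k$ has conditional law $\alpha_k$. Applying this to $k+1$ shows that, given $\mathcal H_k$, block $k+1$ has law $\mathbb E[\alpha_{k+1}\mid\mathcal W_k]=\mathbf P_{\mu_{k+1}}$. Moreover, given $\mathcal H_k$ and $X_{(k+1)L}$, the interior of block $k$ is independent of block $k+1$. Hence

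$$
\mathcal L(X_{n+1}\mid\mathcal H_k,X_{0:n})=P(X_n,\cdot),\qquad(k+1)L\le n<(k+2)L .
$$

For these $n$ we have $n-(2L-1)\le kL$, which gives (2). For $n<L$, (2) holds because block $0$ has law $\mathbf P_\xi$ and $X'_{0:n-2L+1}$ is empty. The argument for $X'$ is the same. $\square$

The *synchronous* plan for $(\mu,\mu)$ is $(\delta_\omega,\delta_\omega)$ with $\omega\sim\mathbf P_\mu$. For a general pair, put $b:=\frac12\|\mu-\mu'\|_{\rm TV}$ and use the following mixture:

- with probability $1-b$, the synchronous plan for $(\mu\wedge\mu')/(1-b)$;
- with probability $b$, a plan for the mutually singular laws $(\mu-\mu')^+/b$ and $(\mu-\mu')^-/b$.

It remains only to specify plans for singular pairs. If plan $k$ is synchronous, then so are all later plans, and $T\le kL$.

### 4.2. Proof of Theorem 1

Take $L:=q$ and $j:=1$ in case (i), and $j:=mq$ in case (ii). Let $\mu\perp\mu'$ and $\sigma_i:=(\mu-\mu')P^i$. The measures $\sigma_i^+$ and $\sigma_i^-$ have the same mass, so H1 gives $\sigma_i^-P^m\ge\kappa\,\sigma_i^+P^m$. Therefore

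$$
\sigma_{i+m}^+\le(1-\kappa)\,\sigma_i^+P^m .\tag{5}
$$

*Step 1: a maximal coupling of one block.* We recall the construction of Pitman (1976). Let $h_i\le1$ be the density of $\sigma_i^+$ with respect to $\sigma_{i-1}^+P$. Run a chain $Y$ from $\mu$. At each time $i\ge1$, if it is not yet marked, mark it with probability $1-h_i(Y_i)$.

The unmarked mass at time $i$ is $\sigma_i^+$. The mass marked at time $i$ is $\sigma_{i-1}^+P-\sigma_i^+$, which equals $\sigma_{i-1}^-P-\sigma_i^-$. A chain $Y'$ started from $\mu'$ and marked by the symmetric rule thus has the same joint law of marking time and position. We may couple $Y$ and $Y'$ so that they have the same marking time $\theta$ and coincide from $\theta$ on. Then $\mathbb P(\theta>i)=\sigma_i^+(\mathcal X)$.

Let $S$ be the law of $Y_{0:L}$ restricted to $\{\theta>L\}$. Its mass is $s:=\sigma_L^+(\mathcal X)$, and $S^{(L)}=\sigma_L^+$. We claim that

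$$
S^{(j:L)}\le\kappa\,\mathbf P_\mu^{(j:L)}.\tag{6}
$$

In case (i), $S$ has density $\prod_{i=1}^Lh_i(\omega_i)$ with respect to $\mathbf P_\mu$, and this is at most $(1-\kappa)^q\le\kappa$ by (5). In case (ii), $S^{(j:L)}$ is dominated by the law of the chain started at time $j$ from $\sigma_j^+$. By (5), $\sigma_j^+\le(1-\kappa)^q\mu P^j\le\kappa\,\mu P^j$. This proves (6).

*Step 2: making the uncoupled mass forget its starting point.* Since $j\ge m$, H1 gives $P^j(y,\cdot)\ge\kappa\,\mu P^j$ for all $y$. By (6), the product $\mu\otimes S^{(j:L)}$ is thus dominated by the law of $(\omega_0,\omega_{j:L})$ under $\mathbf P_\mu$. Let $\varphi\le1$ be its density, and set $\tilde S:=\varphi(\omega_0,\omega_{j:L})\,\mathbf P_\mu$. Then

$$
\tilde S\le\mathbf P_\mu,\qquad\tilde S^{(j:L)}=S^{(j:L)},
$$

and under $\tilde S/s$ the point $\omega_0$ has law $\mu$ and is independent of $\omega_L$.

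The measures $R:=\mathbf P_\mu-S$ and $\tilde R:=\mathbf P_\mu-\tilde S$ have the same marginal on $j{:}L$, and $(R-\tilde R)^+\le\tilde S$ has mass at most $s$. Couple them by placing $R\wedge\tilde R$ on the diagonal, and by coupling the remainders independently given a common value of $\omega_{j:L}$. On $\{\theta\le L\}$, this replaces $Y$ by a path $\tilde Y$ such that

- the law of $\tilde Y$ restricted to $\{\theta\le L\}$ is $\tilde R$;
- $\tilde Y_{j:L}=Y_{j:L}$;
- $\mathbb P(\theta\le L,\ \tilde Y\ne Y)\le s$.

Define $\tilde S'$ and $\tilde Y'$ in the same way.

*Step 3: the plan.* If $\theta\le L$, take $(\alpha,\alpha'):=(\delta_{\tilde Y},\delta_{\tilde Y'})$. If $\theta>L$, say that the plan *fails*. In that case draw $(y,y')\sim\mu\otimes\mu'$, and let $\alpha$ and $\alpha'$ be the laws $\tilde S/s$ and $\tilde S'/s$ conditioned on $\omega_0=y$ and $\omega_0=y'$ respectively.

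This is a plan, because $\mathbb E\alpha=\tilde R+\tilde S=\mathbf P_\mu$ and similarly for $\alpha'$. If it does not fail, its two terminal laws are equal. If it fails, they are $\sigma_L^+/s$ and $\sigma_L^-/s$, whatever the values of $y,y'$. For $0\le i<L$,

$$
\mathbb P\big(\text{the plan fails, or }\tilde Y_{i:L}\ne\tilde Y'_{i:L}\big)\le\sigma_i^+(\mathcal X)+2s\,\mathbb 1_{1\le i<j}.\tag{7}
$$

For $i=0$ this is trivial, since $\sigma_0^+(\mathcal X)=1$.

*Step 4: iteration.* Apply Lemma 9 with these plans. By induction, plan $k$ is non-synchronous with probability $d_{kL}$, and it is then the plan for the pair $\{(\xi-\xi')P^{kL}\}^\pm/d_{kL}$. By (7),

$$
\mathbb P(T>kL+i)\le d_{kL+i}+2d_{(k+1)L}\,\mathbb 1_{1\le i<j},\qquad0\le i<L .
$$

Together with (1), this proves (i) and the equality case in (ii). For $i<mq$, (5) gives $d_{(k+1)L}\le(1-\kappa)^{\lfloor L/m\rfloor-q}d_{kL+i}$, which proves (4). $\square$

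## 5. PROOFS: CASE H2

Fix $r\in(\rho_e,\rho)$ such that the circle $|z|=r$ does not meet the spectrum of $P$. In Sections 5.1 and 5.2, constants $C$ may depend on $P,V,r$, but not on the initial laws or on the integers $m,N$ introduced below.

### 5.1. Slow modes

Let $Q$ be the spectral projection of $P$ associated with $\{|z|>r\}$. It has finite rank, and $\|P^n(I-Q)\|\le Cr^n$. Its range is the direct sum of the constants and of $\mathcal E:=\{g\in\operatorname{Ran}Q:\pi(g)=0\}$.

Let $\mathcal N$ be the subspace of functions in $\mathcal E$ that vanish $\pi$-a.e. It is invariant under $P$. Set

$$
\mathcal X_0:=\{x:P^n|g|(x)=0\text{ for all }n\ge0\text{ and }g\in\mathcal N\}.
$$

Since $\mathcal N$ is finite-dimensional, this is a measurable absorbing set with $\pi(\mathcal X_0)=1$. If $P^k(x,\cdot)\ll\pi$ for all $x$, then $P^k$ annihilates $\mathcal N$. As $P$ is injective on $\mathcal E$, we then have $\mathcal N=\{0\}$ and $\mathcal X_0=\mathcal X$.

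Until Section 5.4 we work on $\mathcal X_0$. Let $f=(f_1,\dots,f_d)^\top$ be a real basis of the restrictions of $\mathcal E$ to $\mathcal X_0$; if $d=0$, all terms involving $f$ are absent. The functions $1,f_1,\dots,f_d$ are linearly independent in $L^1(\pi)$. We have $Pf=Af$ for a real matrix $A$ whose eigenvalues have modulus in $(r,\rho]$, and

$$
a_n+\|A^n\|\le C(n+1)^{p-1}\rho^n .
$$

Writing $g=Qg+(I-Q)g$ shows that every signed measure $\sigma$ of zero mass satisfies

$$
\|\sigma P^n\|_V\le C|A^n\sigma(f)|+Cr^n\|\sigma\|_V .\tag{8}
$$

We also need a drift inequality at rate $r$. This link with the essential spectral radius is known (see Wu, 2004; Hervé and Ledoux, 2014), and we include a short proof.

**Lemma 10.** *For all $n\ge0$, $P^nV\le C(1+r^nV)$.*

*Proof.* The spectrum of $P$ is contained in the union of a closed disc of radius less than $r$ and a finite set outside that disc. By Runge's theorem, $Q$ is a norm limit of polynomials in $P$.

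For each $i$, $P^i(V\wedge k)\to P^iV$ pointwise as $k\to\infty$, while $V\wedge k$ stays bounded in $B_V$. Hence $Q(V\wedge k)\to QV$ pointwise. The space $\{Qg:g\text{ bounded}\}$ is finite-dimensional, so it is closed under pointwise limits. Thus $QV=Qg$ for some bounded $g$, and $P^nV=P^ng+P^n(I-Q)(V-g)$. $\square$

The next lemma allows us to shift the mean of $f$ at time $m$.

**Lemma 11.** *There are $c>0$, $m_0<\infty$, and a linear map $t$ from $\mathbb R^d$ to signed measures with*

$$
t(v)(1)=0,\qquad t(v)(f)=v,\qquad\|t(v)\|_V\le C|v|,
$$

*such that the following holds for $m\ge m_0$. Set $D_m:=\{V\le cr^{-m}\}$ and $u:=\mathbb 1_{D_m}A^mf$.*

(a) *If $y\in D_m$ and $|v|\le2\sup|u|$, then $|t(v)|\le P^m(y,\cdot)$.*

(b) *We have $\sup|u|\le C$, and $1+|A^mf(y)|\le Cr^mV(y)$ for $y\notin D_m$.*

*Proof.* The chain is $\pi$-irreducible. By Theorem 5.2.2 of Meyn and Tweedie (1993), every set of positive $\pi$-measure contains a small set of positive $\pi$-measure. So there are a set $B$ with $\pi(B)>0$ on which $V$ is bounded, and a probability $\nu_0$, such that $P^{j_0}(x,\cdot)\ge\epsilon_0\nu_0$ on $B$ for some $j_0$ and $\epsilon_0>0$. In particular $\nu_0(V)<\infty$.

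Suppose that a combination $g$ of $1,f_1,\dots,f_d$ vanishes $\nu_0P^i$-a.e. for all $i$. Then $\pi|g|=\lim_i\nu_0P^i|g|=0$, so $g=0$. By finite dimension, $1,f_1,\dots,f_d$ are linearly independent in $L^1(\nu)$ for $\nu:=I^{-1}\sum_{i<I}\nu_0P^i$ with $I$ large enough.

The map $\varphi\mapsto(\nu(\varphi),\nu(\varphi f))$ from bounded functions to $\mathbb R^{1+d}$ is therefore onto. A linear right inverse provides $t$, with $|t(v)|\le C|v|\,\nu$. Since $P^n(x,B)\ge\pi(B)/2$ on $B$ for all large $n$, there are $j$ and $\epsilon>0$ such that $P^j(x,\cdot)\ge\epsilon\nu$ on $B$.

By Lemma 10, for $n\ge k$,

$$
\|P^n(y,\cdot)-\pi\|_V\le a_kP^{n-k}V(y)\le Ca_k\{1+r^{n-k}V(y)\}.\tag{9}
$$

Given $\eta\in(0,\pi(B)/2)$, fix $k$ such that $2Ca_k\le\eta$. Set $m_0:=k+j$ and $c:=r^{k+j}$. For $y\in D_m$ and $n\in\{m-j,m\}$, the left side of (9) is at most $\eta$. Hence, on $D_m$,

$$
P^m(y,\cdot)\ge\tfrac12\epsilon\,\pi(B)\,\nu,\qquad|A^mf(y)|=|P^mf(y)-\pi(f)|\le C\eta .
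$$

Choosing $\eta$ small enough gives (a) and the bound on $u$. The rest of (b) follows from (9) and the fact that $1\le r^mV/c$ outside $D_m$. $\square$

### 5.2. A fundamental inequality

Let $m\ge m_0$, $N\ge1$ and $L:=m+N$. Let $\mu\perp\mu'$ have finite $V$-moments. Draw $(y,y')\sim\mu\otimes\mu'$ and set

$$
\begin{aligned}
K&:=P^m(y,\cdot)+\mathbb 1_{D_m}(y)\;t\big(u(y')-\mu'(u)\big),\\
K'&:=P^m(y',\cdot)+\mathbb 1_{D_m}(y')\;t\big(u(y)-\mu(u)\big).
\end{aligned}
$$

In words, each copy reproduces, $m$ steps later, the effect on the slow modes of disclosing the position of the other.

By Lemma 11(a), $K$ is a probability measure with $K\ll P^m(y,\cdot)$. By linearity of $t$, $\mathbb E[K\mid y]=P^m(y,\cdot)$. Define

$$
\alpha:=\frac{dK}{dP^m(y,\cdot)}(\omega_m)\;\mathbf P_{\delta_y},
$$

and define $\alpha'$ symmetrically. Then $(\alpha,\alpha')$ is a plan for $(\mu,\mu')$, with terminal laws $KP^N$ and $K'P^N$.

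Put $w:=A^mf-u$. Direct substitution gives $(K-K')(f)=A^m(\mu-\mu')(f)+\zeta$, where

$$
\begin{aligned}
\zeta={}&\{w(y)-\mu(w)\}-\{w(y')-\mu'(w)\}\\
&-\mathbb 1_{D_m^c}(y)\{u(y')-\mu'(u)\}+\mathbb 1_{D_m^c}(y')\{u(y)-\mu(u)\}.
\end{aligned}
$$

Let $\gamma_m:=0$ if $D_m=\mathcal X_0$, and $\gamma_m:=r^m$ otherwise. We use Lemma 11(b), the bound $|u|\le Ca_mV$, and the identity $\mu(V)+\mu'(V)=\|\mu-\mu'\|_V$. They give

$$
\mathbb E|\zeta|\le C\gamma_m\|\mu-\mu'\|_V,\qquad\mathbb E\|K-K'\|_V\le Ca_m\|\mu-\mu'\|_V .\tag{10}
$$

Apply Lemma 9 with these plans and the mixture rule of Section 4.1, starting from laws $\xi,\xi'$ with finite $V$-moments. The coupling has look-ahead $2L-1$. Set

$$
\sigma_k:=\mu_k-\mu'_k,\qquad v_k:=\sigma_k(f),\qquad s_k:=\mathbb E\|\sigma_k\|_V .
$$

For $kL\le n<(k+1)L$, the event $\{T>n\}$ requires plan $k$ to be non-synchronous. Hence

$$
e_n\le\mathbb E\big[|\sigma_k|P^{n-kL}V\big]\le Cs_k .\tag{11}
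$$

Given $\mathcal W_{k-1}$, let $b:=\frac12\|\sigma_k\|_{\rm TV}$. With probability $1-b$ we have $\sigma_{k+1}=0$. Otherwise $\sigma_{k+1}=(K-K')P^N$, where $K,K'$ are built from $\sigma_k^\pm/b$. In that case $v_{k+1}=A^Lv_k/b+A^N\zeta$. By (10), for any $d\times d$ matrix $\Gamma$,

$$
\mathbb E|\Gamma v_{k+1}|\le\mathbb E|\Gamma A^Lv_k|+C\gamma_m\|\Gamma A^N\|\,s_k .
$$

By (8) and (10), we also have $s_{k+1}\le C\,\mathbb E|v_{k+1}|+Cr^Na_ms_k$. Iterating the first inequality with $\Gamma=I,A^L,A^{2L},\dots$ and inserting the result in the second gives, for $k\ge1$,

$$
s_k\le C_1\Big\{|A^{kL}v_0|+\gamma_m\sum_{i=0}^{k-1}\|A^{N+iL}\|\,s_{k-1-i}+r^Na_m\,s_{k-1}\Big\}.\tag{12}
$$

The constant $C_1$ does not depend on $m$ or $N$. In particular, no constant factor is lost per block on the leading term.

### 5.3. Proofs of Theorems 3 and 4 on $\mathcal X_0$

From now on, constants $C$ may depend on $m$ and $N$ once these are fixed.

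*Theorem 3(i).* Denote by $r_*$ the number called $r$ in the statement. Choose $\rho_e<r<r_1<\min(r_*,\rho)$ so that no spectral value has modulus in $[r,r_1]$. Then $\|A^{-n}\|\le Cr_1^{-n}$.

Since $V\equiv1$, we can fix $m$ such that $\gamma_m=0$. Then fix $N$ such that $C_1a_mr^N\le\frac12r_1^{m+N}$. Now (12) reads $s_k\le C_1|A^{kL}v_0|+\frac12r_1^Ls_{k-1}$, so

$$
s_k\le C_1\sum_{i=1}^k(r_1^L/2)^{k-i}|A^{iL}v_0|+r_1^{kL}s_0\le C|A^{kL}v_0|+2r_1^{kL}.
$$

For $kL\le n<(k+1)L$, the invertibility of $A$ and the boundedness of $f$ give

$$
|A^{kL}v_0|\le C|A^nv_0|=C|(\xi-\xi')P^n(f)|\le Cd_n .
$$

With (11), this yields $\mathbb P(T>n)\le C(d_n+r_1^n)$, which proves (i). In particular, this coupling satisfies $e_n\le C_{\tilde\rho}\,\tilde\rho^{\,n}$ for every $\tilde\rho>\rho$.

*Theorem 4.* Let $\tilde\rho:=\rho(1+\delta)$ with $\delta\in(0,1]$. Since $|A^{kL}v_0|\le C_\delta\,\tilde\rho^{\,kL}s_0$, induction in (12) gives $s_k\le C_\delta'\,\tilde\rho^{\,kL}s_0$ for all $k$, provided that

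$$
C_1r^m\sum_{i\ge0}\|A^{N+iL}\|\,\tilde\rho^{-(i+1)L}+C_1r^Na_m\,\tilde\rho^{-L}\le\tfrac12 .\tag{13}
$$

We bound the two terms, with constants independent of $m,N,\delta$. Since $(i+1)L=m+(N+iL)$, the first term is at most

$$
C(r/\rho)^m\sum_{n\ge0}(n+1)^{p-1}(1+\delta)^{-n}\le C(r/\rho)^m\delta^{-p}.
$$

The second is at most $C(m+1)^{p-1}(r/\rho)^N$. So (13) holds for all large $m$ with

$$
\delta:=C_2(r/\rho)^{m/p},\qquad N:=\lceil C_2\log m\rceil,
$$

if $C_2$ is large enough. By (11), for starting points in $\mathcal X_0$,

$$
e_n\le C\tilde\rho^{\,n}\{V(x)+V(x')\}.\tag{14}
$$

Section 5.4 extends this rate to all starting points. Thus $\rho_\ell-\rho\le\rho\,C_2(r/\rho)^{m/p}$ for $\ell=2(m+N)-1=2m+O(\log m)$. As $\rho_\ell$ is non-increasing,

$$
\limsup_\ell\,(\rho_\ell-\rho)^{1/\ell}\le(r/\rho)^{1/(2p)} .
$$

Letting $r\downarrow\rho_e$ proves Theorem 4.

### 5.4. Starting points outside $\mathcal X_0$

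Suppose that (14) holds on $\mathcal X_0$ for some $\tilde\rho>\rho$. From arbitrary points $x,x'$, use the plans $(\delta_\omega,\delta_{\omega'})$ with $\omega,\omega'$ independent, until the first index $k_0$ at which both $X_{k_0L}$ and $X'_{k_0L}$ lie in $\mathcal X_0$. Then switch to the plans of Section 5.2. By Lemma 9, the look-ahead is still $2L-1$.

Since $\pi(\mathcal X_0^c)=0$, we have $P^n(\mathbb 1_{\mathcal X_0^c}V)\le a_nV\le C\tilde\rho^{\,n}V$. By independence, for $kL\le n\le(k+1)L$,

$$
\mathbb E\big[\{V(X_n)+V(X'_n)\}\mathbb 1_{k_0>k}\big]\le C\tilde\rho^{\,kL}V(x)V(x').
$$

Decomposing according to the value of $k_0$ and applying (14) from time $k_0L$ gives $e_n\le C(n+1)\tilde\rho^{\,n}V(x)V(x')$. This completes the proof of Theorem 4. When $V\equiv1$, the same coupling works for every $\tilde\rho>\rho$, which proves Theorem 3(ii). $\square$

## 6. PROOF OF THEOREM 5

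The chain below makes rare and very long deterministic excursions. During such an excursion any coupling is forced to restart, and the restarts have a cost.

### 6.1. The kernel

Set $\rho:=1/4$, $\mathcal C:=\{1,\mathrm i,-1,-\mathrm i\}$ and $\mathcal J:=\{8^k:k\ge1\}$. For $j=8^k$, put $c_j:=\mathrm i^k\in\mathcal C$ and $p_j:=\varepsilon\rho^{3j}$, where $\varepsilon>0$ is small.

The state space consists of the *core* $\mathcal C$ and the *petal* states $(j,w,t)$ with $j\in\mathcal J$, $w\in\mathcal C$ and $1\le t\le j$. We identify $w\in\mathcal C$ with $(0,w,0)$, so that $t=0$ on the core. Define

$$
f(j,w,t):=w\rho^{2j-t},\qquad V(j,w,t):=16^t .
$$

The function $f$ is injective. Its values lie on the two coordinate axes, and their moduli are powers of $\rho$ not exceeding $1$.

The transitions are as follows.

- From $(j,w,t)$ with $t\ge2$, the chain moves to $(j,w,t-1)$.
- From $a\in\mathcal C$, it moves to $(j,w,j)$ with probability $p_j$, for each $w\in\mathcal C$ and each $j\in\mathcal J$ with $c_j=a$. Let $\varepsilon(a)$ be the total probability of these moves, and set $\varepsilon(y):=0$ if $t(y)=1$.
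- From $y$ with $t(y)\le1$, it moves to $a\in\mathcal C$ with probability $\frac14\{1-\varepsilon(y)\}+\frac\rho2\operatorname{Re}\{\bar af(y)\}$.

We have $\sum_{a\in\mathcal C}a\operatorname{Re}(\bar az)=2z$ and $\sum_{w\in\mathcal C}w=0$. Consequently,

$$
Pf=\rho f,\qquad Pg_s=\rho\,g_{s+1}\quad\text{for }g_s:=f\,\mathbb 1_{t\le s},\ s\ge0 .\tag{15}
$$

On $B_V$, the operator $P$ is the sum of a finite-rank operator and of the shift along the petals, which has norm $1/16$. So $\rho_e\le1/16$.

When $\varepsilon=0$, the functions vanishing on the core form an invariant subspace on which $P$ has norm $1/16$. The quotient is the $4\times4$ core matrix, with eigenvalues $1,\rho,\rho,0$. The spectral projection for $\{|z|>1/8\}$ then has rank $3$.

The operator $P$ depends continuously on $\varepsilon$ in norm, so this rank is still $3$ for small $\varepsilon>0$ (Kato, 1966, Chapter IV, §3.4). By (15), the range of the projection is spanned by $1$, $\operatorname{Re}f$ and $\operatorname{Im}f$. Thus H2 holds with rate $\rho$ and $p=1$.

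For small $\varepsilon$, the chain is irreducible and aperiodic, $P(a,a')\ge1/10$ on $\mathcal C\times\mathcal C$, and $PV\le V/16+\mathbb 1_{\mathcal C}$. Since $V\ge16$ outside $\mathcal C$ and $1/16+1/17<1$, conditions A1–A2 of Fort (2002) hold with $C=D=\mathcal C$ and $m=1$. We fix such an $\varepsilon$.

### 6.2. Forced restarts

Consider a coupling with look-ahead $\ell$ from two distinct core states $x,x'$. Call a state $(j,w,t)$ *deep* if $\ell<t\le j-\ell$.

**Lemma 12.** *On the event that $X_n$ or $X'_n$ is deep, both $X_{n+\cdot}$ and $X'_{n+\cdot}$ are chains with kernel $P$ given $\mathcal F_n$.*

*Proof.* Let $(j,w,t)$ be deep. The event $\{X_n=(j,w,t)\}$ equals $\{X_{n-\ell}=(j,w,t+\ell)\}$ almost surely, and on it the path $X_{n-\ell:n+\ell}$ is deterministic. On this event, $\mathcal F_n$ therefore coincides with $\sigma(X_{0:n-\ell},X'_{0:n})$, and (2) gives the claim for $X'$. The chain $X$ makes its forced moves up to time $n+\ell$, and (2) applies afterwards. The case where $X'_n$ is deep is symmetric. $\square$

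Let $J$ be the smallest element of $\mathcal J$ with $J\ge8^3(2\ell+1)$, so that $J\le8^4(2\ell+1)$. Set $h:=2J$ and $s:=h+\ell+1\le3J$. Define

$$
Z_n:=\rho^{-n-h}\,\mathbb E\big[g_0(X_{n+h})-g_0(X'_{n+h})\mid\mathcal F_n\big],\qquad\bar Z_n:=\mathbb E[Z_{n+s}\mid\mathcal F_n].
$$

Fix $n$, and write $\sigma_k:=\mathcal L(X_k\mid\mathcal F_n)-\mathcal L(X'_k\mid\mathcal F_n)$. By (3) and (15),

$$
Z_n=\rho^{-n-\ell}\sigma_{n+\ell}(g_{h-\ell}),\qquad\bar Z_n=\rho^{-n-\ell}\sigma_{n+\ell}(g_{h+s-\ell}).\tag{16}
$$

If $X_n$ or $X'_n$ is deep, Lemma 12 gives

$$
Z_n=\rho^{-n}\{g_h(X_n)-g_h(X'_n)\},\qquad\bar Z_n=\rho^{-n}\{g_{h+s}(X_n)-g_{h+s}(X'_n)\}.\tag{17}
$$

### 6.3. Growth of $\mathbb E|Z_n|$

*Step 1: $|\bar Z_n|\ge(1-\rho^{9J})|Z_n|$.*

The two test functions in (16) differ only on states with $h-\ell<t\le h+s-\ell$. Since $h-\ell\ge J$, these lie in petals of length at least $8J$. Since $h+s\le5J$, a chain is in such a state at time $n+\ell$ if and only if it is in $\mathcal B:=\{h<t\le h+s\}$ at time $n$. All states of $\mathcal B$ are deep.

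If neither $X_n$ nor $X'_n$ is in $\mathcal B$, then $\bar Z_n=Z_n$. Otherwise, by symmetry, let $X_n=y=(j,w,t)\in\mathcal B$ and $X'_n=y'=(j',w',t')$, so that (17) applies. If $t'>h$, then $Z_n=0$ and there is nothing to prove. If $t'\le h$, then

$$
|Z_n|=\rho^{-n}|f(y')|,\qquad|\bar Z_n|=\rho^{-n}|f(y)-f(y')| .
$$

When $j'\ge j$, we have $|f(y)|\ge4|f(y')|$ because $t>t'$. When $j'<j$, we have $j'\le j/8$, so

$$
|f(y)|/|f(y')|\le\rho^{7j/4-5J}\le\rho^{9J}.
$$

The claim follows in both cases.

*Step 2: $\mathbb E\big[\,|Z_{n+s}|\;\big|\;\mathcal F_n\big]\ge|\bar Z_n|+\frac\varepsilon{20}\rho^{7J}|Z_n|$.*

We work conditionally on $\mathcal F_n$. Write $\bar Z_n=|\bar Z_n|v$ with $|v|=1$, and set $\Delta(z):=|z|-\operatorname{Re}(\bar vz)\ge0$. Then

$$
\mathbb E\big[\,|Z_{n+s}|\;\big|\;\mathcal F_n\big]-|\bar Z_n|=\mathbb E[\Delta(Z_{n+s})\mid\mathcal F_n].\tag{18}
$$

Since $Z_n=\rho^{-n-h}\sum_{a\in\mathcal C}a\,\sigma_{n+h}(\{a\})$, some $a\in\mathcal C$ satisfies $|\sigma_{n+h}(\{a\})|\ge\rho^{n+h}|Z_n|/4$. Exchanging $X$ and $X'$ if necessary, assume that $\sigma_{n+h}(\{a\})\ge0$.

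Among the four lengths $J/8^3,J/8^2,J/8,J$, choose $j$ with $c_j=a$. Choose $w\in\mathcal C$ such that $v/w=v_1+\mathrm iv_2$ with $v_1\le0$ and $|v_1|\le|v_2|$. The state $y:=(j,w,j-\ell)$ is deep, and $f(y)=uw$ with $u:=\rho^{j+\ell}\ge\rho^{2J}$. By (3), $\sigma_{n+s}(\{y\})=p_j\,\sigma_{n+h}(\{a\})$. Hence

$$
\mathbb P(X_{n+s}=y,\ X'_{n+s}\ne y\mid\mathcal F_n)\ge\tfrac14\,p_j\,\rho^{n+h}|Z_n| .\tag{19}
$$

On this event, (17) at time $n+s$ gives $Z_{n+s}=\rho^{-n-s}z$ with $z:=uw-g_h(X'_{n+s})$. There are two cases.

- If $g_h(X'_{n+s})\in\mathbb Rw$, then $z\in\mathbb Rw$, and $|z|\ge3u/4$ by the injectivity of $f$. As $|v_1|\le1/\sqrt2$, we get $\Delta(z)\ge(1-1/\sqrt2)|z|\ge u/5$.
- Otherwise $z/w=u+\mathrm iz_2$ with $|z_2|\le1$. As $v_1\le0$, we get $\Delta(z)\ge|z|-|z_2|=u^2/(|z|+|z_2|)\ge u^2/3$.

In both cases $\Delta(z)\ge\rho^{4J}/5$. Combining this with (18), (19), $p_j\ge\varepsilon\rho^{3J}$ and $s\ge h$ proves Step 2.

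*Conclusion.* For $\ell$ large, $\rho^{9J}\le\frac\varepsilon{40}\rho^{7J}$. Steps 1 and 2 then give

$$
\mathbb E|Z_{n+s}|\ge\big(1+\tfrac\varepsilon{40}\rho^{7J}\big)\,\mathbb E|Z_n| .
$$

By (15), $\mathbb E|Z_0|\ge|x-x'|>0$. Since $|g_0|\le1$, we also have $\mathbb E|Z_n|\le2\rho^{-n-h}\,\mathbb P(T>n+h)$. As $\mathbb P(T>n)$ is non-increasing,

$$
\liminf_n\mathbb P(T>n)^{1/n}\ge\rho\,\big(1+\tfrac\varepsilon{40}\rho^{7J}\big)^{1/(3J)} .
$$

Since $J\le8^4(2\ell+1)$, the right side is at least $\rho+e^{-C(\ell+1)}$ for a suitable $C$. The remaining small values of $\ell$ are covered by enlarging $C$, because a coupling with look-ahead $\ell$ also has every larger look-ahead. $\square$

## REFERENCES

BANERJEE, S. and KENDALL, W. S. (2016). Coupling the Kolmogorov diffusion: maximality and efficiency considerations. *Adv. Appl. Probab.* **48**(A) 15–35.

BARTL, D., BEIGLBÖCK, M., PAMMER, G., SCHROTT, S. and ZHANG, X. (2025). The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.

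BAXENDALE, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

BURDZY, K. and KENDALL, W. S. (2000). Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.* **10** 362–409.

FORT, G. (2002). Computable bounds for $V$-geometric ergodicity of Markov transition kernels. Preprint, LMC-IMAG, Grenoble.

GOLDSTEIN, S. (1979). Maximal coupling. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **46** 193–204.

GRIFFEATH, D. (1975). A maximal coupling for Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **31** 95–106.

HAYES, T. P. and VIGODA, E. (2003). A non-Markovian coupling for randomly sampling colorings. In *Proc. 44th IEEE Symposium on Foundations of Computer Science* 618–627.

HERVÉ, L. and LEDOUX, J. (2014). Spectral analysis of Markov kernels and application to the convergence rate of discrete random walks. *Adv. Appl. Probab.* **46** 1036–1058.

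KALASHNIKOV, V. V. (1994). Regeneration and general Markov chains. *J. Appl. Math. Stochastic Anal.* **7** 357–371.

KATO, T. (1966). *Perturbation Theory for Linear Operators*. Springer, Berlin.

MEYN, S. P. and TWEEDIE, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer, London.

PITMAN, J. W. (1976). On coupling of Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **35** 315–322.

ROSENTHAL, J. S. (1997). Faithful couplings of Markov chains: now equals forever. *Adv. Appl. Math.* **18** 372–381.

VERETENNIKOV, A. YU. (2026). On efficient estimates of the rate of convergence for Markov chains. arXiv:2601.11973.

WU, L. (2004). Essential spectral radius for Markov semigroups (I): discrete time case. *Probab. Theory Related Fields* **128** 255–321.
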